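# A Short Convergence Proof for Weight-localized Predictive Recursion, with a Corrected Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive recursion (PR) estimates a mixing density in one pass through the data, and the PRx algorithm of Lin and Tokdar (2026a) extends it to regression by localizing its weights. Their main theorem asserts that PRx with a fixed bandwidth converges almost surely to the true conditional mixing density. We show that this statement is false, and give a short proof of the corrected one: the limit is a kernel average of the true mixing densities. The two limits agree only when the covariates have no effect. The intended conclusion is recovered, with no smoothness assumption, when the bandwidth shrinks slowly enough. Our proof uses one telescoping inequality and no martingale convergence theorem. It also shortens the consistency proof for ordinary PR.

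## 1. Introduction

Predictive recursion (PR; Newton et al., 1998; Newton, 2002) estimates the mixing density of a mixture model by repeatedly averaging the current estimate with its one-observation posterior. Its consistency was proved for finite parameter spaces by Ghosh and Tokdar (2006) and for general ones by Tokdar et al. (2009). Later work treats misspecified models (Martin and Tokdar, 2009) and less regular kernels (Dixit and Martin, 2021). These analyses all rest on martingale convergence.

When each outcome $y_i$ comes with a covariate $x_i\sim q$, the target is a conditional mixing density $f(\theta|x)$. Lin and Tokdar (2026a) estimate it by PRx, which discounts each observation by a Gaussian kernel in $x_i-x$ with a fixed localization parameter $b$. Their Theorem 1, restated and applied in Lin and Tokdar (2026b), asserts under six assumptions that the estimates $f_n$ satisfy

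$$q(x)f_n(\theta|x)\xrightarrow{w}q(x)f(\theta|x)\quad\text{a.s.}\tag{1}$$

**This theorem cannot be proved as stated, because it is false.** Section 4 gives a Gaussian mixture that meets all six assumptions and violates (1) for every $b>0$. Section 5 proves the following in its place, for any nonincreasing weight function of the order they prescribe, including the one they use.

- PRx converges almost surely, in the same topology, to a kernel average $\tilde f_b$ of the true mixing densities (Theorem 1).
- Statement (1) holds if and only if $f(\cdot|x)$ does not depend on $x$ (Corollary 1).
- Statement (1) holds for every model satisfying the assumptions if $b$ grows slowly enough with $n$ (Theorem 2).

The proof compares each iterate with the most recent iterate that fitted the target to within $\epsilon$. One telescoping inequality shows that the error in excess of $\epsilon$ is summable against the weights. Since the error moves by at most a multiple of the weight at each step, the excess tends to zero.

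Several ingredients are borrowed. The expansion of the logarithm, and the passage from mixtures to mixing distributions, follow Tokdar et al. (2009). Relative entropy to an arbitrary comparator is a standard tool of online learning, where the finite PR update is known as Soft-Bayes (Orseau et al., 2017). Using an earlier iterate as the comparator is familiar from stochastic gradient methods (Shamir and Zhang, 2013). The last step is a form of a lemma of Alber et al. (1998); Orabona (2020) uses a lemma of this kind to get almost sure convergence from a bound in expectation.

## 2. The Predictive Recursion Algorithm

Let $\phi(y|\theta)$ be a known probability density in $y$ with respect to a $\sigma$-finite measure $\nu$. Let $\mu$ be a $\sigma$-finite measure on the metric space $\Theta$. For a probability density $g$ on $\Theta$, write $m_g(y)=\int\phi(y|\theta)g(\theta)\mu(d\theta)$, and define $m_G$ likewise for a probability measure $G$. We write $D(\cdot,\cdot)$ for Kullback–Leibler divergence. From an initial density $f_0$ and weights $v_i\in[0,1]$, PR computes

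$$f_i=\{1+v_i(r_i-1)\}f_{i-1},\qquad r_i(\theta)=\frac{\phi(y_i|\theta)}{m_{f_{i-1}}(y_i)}.\tag{2}$$

Both $f_{i-1}$ and $r_if_{i-1}$ are probability densities, so $\|f_i-f_{i-1}\|_1\le2v_i$.

For data drawn from $m_f$, Tokdar et al. (2009) split each of $D(f,f_n)$ and $D(m_f,m_{f_n})$ into a martingale, a drift and a remainder, and show that all six series converge. The first decomposition needs $D(f,f_0)<\infty$ and gives consistency along a subsequence. The second extends this to the whole sequence. Lin and Tokdar (2026a) follow the same plan. Martin and Tokdar (2009) and Dixit and Martin (2021) apply the Robbins–Siegmund theorem to the divergence between mixtures, and then need a separate argument to identify its limit.

## 3. Methodology

The pairs $(x_i,y_i)$ are i.i.d. The covariate has density $q$ on $\mathcal X\subset\mathbb R^p$, and $y_i$ given $x_i=x$ has density $m(\cdot|x)=m_{f(\cdot|x)}$. All functions are jointly measurable, and $\mathcal F_i$ is the $\sigma$-field generated by the first $i$ pairs. For fixed $b_1,\ldots,b_p\ge0$, put $k_b(u,x)=\exp\{-\sum_jb_j(u_j-x_j)^2\}$. At a target point $x$, PRx produces $f_n(\cdot|x)$ by running (2) with

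$$v_i=\beta_i\,h(S_i),\qquad\beta_i=k_b(x_i,x),\qquad S_i=\beta_1+\cdots+\beta_i,$$

where $h\ge0$ and $h(z)\asymp z^{-\gamma}$ as $z\to\infty$, for some $\gamma\in(1/2,1]$. Lin and Tokdar use $h(z)=(1+z)^{-2/3}$ in their experiments.

We make two conventions explicit. The weights lie in $[0,1]$, so that (2) returns densities. The initial guess $f_0(\cdot|x)$ is nonrandom, and is positive wherever $\int f(\cdot|u)q(u)\,du$ is, since (2) cannot create mass where there was none. A uniform guess qualifies.

Define the kernel average

$$\tilde f_b(\theta|x)=\frac{\int k_b(u,x)f(\theta|u)q(u)\,du}{\int k_b(u,x)q(u)\,du}.$$

It is the density for which

$$\mathbb E\big[\beta_i\{f(\cdot|x_i)-\tilde f_b(\cdot|x)\}\big]=0.\tag{3}$$

## 4. Scope of PRx: A Counterexample

Let $\Theta=\{0,1\}$ with counting measure, and let $\phi_\theta=\phi(\cdot|\theta)$ be the $N(\theta,1)$ density. Take $x_i$ uniform on $[0,1]$ and

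$$f(1|x)=\pi(x)=(1+x)/3.$$

Run PRx from the uniform guess, with $h(z)=(1+z)^{-2/3}$ and any $b>0$.

All six assumptions, listed in Section 5, hold. The first four are immediate, and the fifth concerns finitely many finite Gaussian integrals. The sixth holds with $C=1/2$, because both mixing weights lie in $[1/3,2/3]$. By Theorem 1, $qf_n\xrightarrow{w}q\tilde f_b$ almost surely. However,

$$\tilde f_b(1|x)-f(1|x)=\frac{e^{-bx^2}-e^{-b(1-x)^2}}{6b\int_0^1e^{-b(u-x)^2}\,du},$$

which has the sign of $1/2-x$. The continuous function $\theta(1/2-x)$ therefore has a strictly larger integral under $q\tilde f_b$ than under $qf$. Hence (1) fails with probability one.

The cause is visible in a single step. Put $t=f_{i-1}(1|x)$, $m_t=(1-t)\phi_0+t\phi_1$ and $I(t)=\int(\phi_1-\phi_0)^2/m_t\,d\nu$. Since $m(\cdot|x_i)=m_t+\{\pi(x_i)-t\}(\phi_1-\phi_0)$,

$$\mathbb E[f_i(1|x)-t\mid\mathcal F_{i-1},x_i]=v_i\,t(1-t)I(t)\,\{\pi(x_i)-t\}.$$

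Each observation pulls the estimate towards $\pi(x_i)$. With $b$ fixed, distant covariates never lose their share of the pull.

The same calculation locates a gap in the argument outlined in Section 5 of Lin and Tokdar (2026a). That outline takes the drift sum $\sum_iv_iM_i^*(x)$ to be positive. In this example their drift term equals

$$M_i^*(x)=t(1-t)I(t)^2\{\pi(x)-t\}\{\pi(x_i)-t\}.$$

It is negative whenever $t$ lies strictly between $\pi(x)$ and $\pi(x_i)$, which can already happen at $i=1$.

## 5. Consistency Results

We keep the assumptions of Lin and Tokdar (2026a), with their numbering.

1. The covariates are i.i.d., and $\mathcal X$ and $\Theta$ are compact.
2. For every $y$, the function $\phi(y|\cdot)$ is bounded and continuous.
3. Distinct mixing distributions have distinct mixtures.
4. Given $\epsilon>0$ and a compact set of outcomes, $\phi(\cdot|\theta)$ gives that set mass below $\epsilon$ for all $\theta$ outside some compact subset of $\Theta$.
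5. For some finite $B$, $\int\{\phi(y|\theta_1)/\phi(y|\theta_2)\}^2\phi(y|\theta_3)\,\nu(dy)\le B$ for all $\theta_1,\theta_2,\theta_3$.
6. For some $C>0$, $m(y_i|x_i)\ge C\,m(y_i|x)$ for all $(x_i,y_i)$.

Assumption 3 is understood over all probability measures on $\Theta$, as in Theorem 3 of Tokdar et al. (2009), which Lin and Tokdar invoke. We do not use assumptions 4 and 6.

Fix $x\in\mathcal X$, and abbreviate $f_i=f_i(\cdot|x)$, $\tilde f=\tilde f_b(\cdot|x)$ and $\tilde m=m_{\tilde f}$. The bias of step $i$ relative to $\tilde f$ is

$$\delta_i=\big\|\,\mathbb E[v_i\{f(\cdot|x_i)-\tilde f\}\mid\mathcal F_{i-1}]\,\big\|_1\le2.$$

The following lemma contains all we need about the weights.

**Lemma 1.** *Suppose that $h$ is nonincreasing, or else that $f(\cdot|u)$ is the same for $q$-almost all $u$. Under assumption 1,*

$$\sum_iv_i=\infty,\qquad\sum_i\mathbb E(v_i^2+\delta_i)<\infty.$$

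*Proof.* By compactness, $\kappa\le\beta_i\le1$ for a constant $\kappa>0$. Thus $\kappa i\le S_i\le i$, and $v_i\asymp i^{-\gamma}$ with nonrandom constants. This proves the claims about $v_i$ and $v_i^2$.

If $f(\cdot|u)$ does not depend on $u$, then $\delta_i=0$. Otherwise $h$ is nonincreasing. For $i\ge2$, equation (3) and independence show that subtracting $\beta_ih(S_{i-1})$ from $v_i$ leaves $\delta_i$ unchanged. Hence $\mathbb E\delta_i\le2\,\mathbb E\{h(S_{i-1})-h(S_i)\}$, and these bounds sum to at most $2h(\kappa)$. ∎

We can now state the corrected theorem.

**Theorem 1.** *Under the hypotheses of Lemma 1 and assumption 5, for each $x\in\mathcal X$,*

$$D\big(m_{\tilde f_b(\cdot|x)},\,m_{f_n(\cdot|x)}\big)\to0\quad\text{a.s.}$$

*If assumptions 2 and 3 also hold, then $f_n(\cdot|x)\xrightarrow{w}\tilde f_b(\cdot|x)$ almost surely for each $x$, and*

$$q(x)f_n(\theta|x)\xrightarrow{w}q(x)\tilde f_b(\theta|x)\quad\text{a.s.}$$

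*Proof.* **Step 1: three elementary bounds.** Assumption 5 forces $B\ge1$ and makes the kernels mutually absolutely continuous. We may therefore take all ratios below to be positive and finite almost everywhere. For any probability measures $G_1,G_2,G_3$ on $\Theta$,

$$\int(m_{G_1}/m_{G_2})^s\,m_{G_3}\,d\nu\le B,\qquad s=1,2.\tag{4}$$

The case $s=2$ follows from assumption 5 and Jensen's inequality for $z^2$ and $z^{-2}$. Cauchy–Schwarz then gives $s=1$.

Put $K(g)=D(\tilde m,m_g)$. By $\log z\le z-1$ and (4), $K$ is finite, and for any densities $g,g'$,

$$K(g')-K(g)\le\int\Big(\frac{m_g}{m_{g'}}-1\Big)\tilde m\,d\nu\le B\,\|g-g'\|_1.\tag{5}$$

For the second inequality, note that the middle term is the integral of $g-g'$ against the function $\theta\mapsto\int(\tilde m/m_{g'})\,\phi(\cdot|\theta)\,d\nu$, which takes values in $[0,B]$.

Finally, for $v\in[0,1]$ and $r>0$,

$$\log\{1+v(r-1)\}\ge v(r-1)-v^2(r^2+r^{-2}).\tag{6}$$

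This follows from $\log(1+z)\ge z-z^2/(1+z)$ with $z=v(r-1)$, since $1+z\ge\min(1,r)$.

**Step 2: one telescoping inequality.** Fix $\epsilon>0$ and let $a_i=\max\{K(f_i)-\epsilon,0\}$. Let $g_{-1}$ be the density proportional to $\min(\tilde f,Lf_0)$. It tends to $\tilde f$ in $L_1$ as $L\to\infty$, so by (5) we can fix $L$ with $K(g_{-1})\le\epsilon$. For $i\ge0$, define

$$g_i=\begin{cases}f_i&\text{if }K(f_i)\le\epsilon,\\ g_{i-1}&\text{otherwise,}\end{cases}\qquad\qquad D_i=D(g_i,f_i).$$

Then $K(g_i)\le\epsilon$ for all $i$, and in both cases

$$K(f_i)-K(g_i)\ge a_i,\qquad 0\le D_i\le D(g_{i-1},f_i).\tag{7}$$

In particular $D_0<\infty$, because $g_{-1}/f_0$ is bounded. Combining (7), (2) and (6) gives

$$D_i\le D_{i-1}-v_i\int(r_i-1)\,g_{i-1}\,d\mu+v_i^2\int(r_i^2+r_i^{-2})\,g_{i-1}\,d\mu.\tag{8}$$

Given $\mathcal F_{i-1}$ and $x_i$, the weight $v_i$ is fixed and $y_i$ has the mixture density $m(\cdot|x_i)$. By (4), the second integral in (8) has conditional mean at most $2B$. The first has conditional mean $\int\Delta_i\,f(\cdot|x_i)\,d\mu$, where

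$$\Delta_i(\theta)=\int\Big(\frac{m_{g_{i-1}}}{m_{f_{i-1}}}-1\Big)\phi(\cdot|\theta)\,d\nu.$$

The function $\Delta_i$ is $\mathcal F_{i-1}$-measurable. It satisfies $|\Delta_i|\le B$ by (4), and $\int\Delta_i\tilde f\,d\mu\ge a_{i-1}$ by (5) and (7). Writing $f(\cdot|x_i)=\tilde f+\{f(\cdot|x_i)-\tilde f\}$ and taking expectations in (8), we obtain

$$\mathbb ED_i\le\mathbb ED_{i-1}-\mathbb E(v_ia_{i-1})+B\,\mathbb E\delta_i+2B\,\mathbb Ev_i^2.$$

Every term is finite, by induction. Summing over $i$, and using $D_i\ge0$ and Lemma 1, gives $\mathbb E\sum_iv_ia_{i-1}<\infty$. Therefore

$$\sum_iv_ia_{i-1}<\infty\quad\text{a.s.}\tag{9}$$

**Step 3: the excess error vanishes.** By (5), $|a_i-a_{i-1}|\le B\|f_i-f_{i-1}\|_1\le2Bv_i$. Hence

$$|a_i^2-a_{i-1}^2|\le4B\,v_ia_{i-1}+4B^2v_i^2.$$

The right side is almost surely summable, so $a_i$ converges. Its limit is zero, by (9) and $\sum_iv_i=\infty$. Taking $\epsilon=1,1/2,1/3,\ldots$ proves that $K(f_n)\to0$ almost surely.

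**Step 4: weak convergence.** On this event, $m_{f_n}\to\tilde m$ in $L_1$ by Pinsker's inequality. If a subsequence of $f_n\,d\mu$ converges weakly to $G$, assumption 2 gives $m_{f_n}\to m_G$ pointwise along it. Thus $m_G=\tilde m$ almost everywhere, and $G=\tilde f\,d\mu$ by assumption 3. Since $\Theta$ is compact, $f_n\xrightarrow{w}\tilde f$.

This convergence can be tested on a countable dense subset of $C(\Theta)$, so it is jointly measurable in $x$ and the data. By Fubini's theorem, almost surely it holds for $q$-almost every $x$. For any continuous $\psi$ on $\mathcal X\times\Theta$, dominated convergence in $x$ then gives $\iint\psi\,qf_n\to\iint\psi\,q\tilde f_b$. ∎

Theorem 1 tells us exactly when the original statement is true.

**Corollary 1.** *Let assumptions 1–3 and 5 hold. If $f(\cdot|x)$ is the same for $q$-almost all $x$, then (1) holds. If $h$ is nonincreasing, the converse is also true.*

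*Proof.* In the first case $\tilde f_b=f$, and Theorem 1 applies. Conversely, (1) and Theorem 1 give $q\tilde f_b=qf$ almost everywhere. For $\psi\in C(\Theta)$, put $T(x)=\int\psi\,f(\cdot|x)\,d\mu$. Then $\int k_b(u,x)\{T(x)-T(u)\}q(u)\,du=0$ for $q$-almost all $x$. Multiply by $T(x)q(x)$, integrate, and use the symmetry of $k_b$ to get

$$\iint k_b(u,x)\{T(x)-T(u)\}^2q(u)q(x)\,du\,dx=0.$$

Since $k_b>0$, the function $T$ is constant $q$-almost everywhere. Letting $\psi$ range over a countable dense set completes the proof. ∎

To recover (1) in general, the localization must sharpen with the sample size. Write $f_n^{(j)}$ and $\tilde f^{(j)}$ for the PRx estimate and its limit when $b_1=\cdots=b_p=j$.

**Theorem 2.** *Let assumptions 1–3 and 5 hold, let $h$ be nonincreasing, and let $q$ be a Lebesgue density. There is a nonrandom sequence $J_n\to\infty$, depending on the model, with the following property. Almost surely, for every sequence of positive integers $j_n\to\infty$ with $j_n\le J_n$,*

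$$q(x)f_n^{(j_n)}(\theta|x)\xrightarrow{w}q(x)f(\theta|x).$$

*Proof.* Let $\varphi_j$ be the density on $\mathbb R^p$ proportional to $e^{-j\|u\|^2}$, and extend $q$ by zero outside $\mathcal X$. With convolution taken in $x$, we have $(\varphi_j*q)\tilde f^{(j)}=\varphi_j*(qf)$. Since $(\varphi_j)$ is an approximate identity,

$$\|q\tilde f^{(j)}-qf\|_1\le\|q-\varphi_j*q\|_1+\|\varphi_j*(qf)-qf\|_1\to0.\tag{10}$$

Let $d$ metrize weak convergence on $\mathcal X\times\Theta$. By Theorem 1 there are integers $N_1<N_2<\cdots$ with

$$\mathbb P\Big\{\sup_{n\ge N_j}d\big(qf_n^{(j)},q\tilde f^{(j)}\big)>1/j\Big\}\le2^{-j}.$$

By Borel–Cantelli, almost surely only finitely many of these events occur. Put $J_n=\max\{j:N_j\le n\}$, with $J_n=1$ for $n<N_1$. Then $d(qf_n^{(j_n)},q\tilde f^{(j_n)})\le1/j_n$ for all large $n$, and (10) finishes the proof. ∎

## 6. Discussion

Steps 1–3 use the form of the weights only through Lemma 1. They therefore apply unchanged to ordinary PR, where $\delta_i=0$, with any weights satisfying $\sum v_i=\infty$ and $\sum v_i^2<\infty$. This reproves Theorem 2 of Tokdar et al. (2009) and allows a direct comparison. Step 2 replaces their first three-series decomposition by a bound in expectation, and Step 3 replaces the whole of the second by one inequality. The moving comparator serves only to remove their requirement that $D(f,f_0)$ be finite. When $D(\tilde f,f_0)<\infty$, one may simply take $\epsilon=0$ and $g_i=\tilde f$ throughout.

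The bias at a fixed bandwidth survives averaging over orderings of the data. If $\bar f_n$ is the permutation average, exchangeability and convexity give $\mathbb E\|m_{\bar f_n}-\tilde m\|_1\le\mathbb E\|m_{f_n}-\tilde m\|_1\to0$. Results deduced from (1) at fixed $b$, including Theorem 4.1 of Lin and Tokdar (2026b), therefore need to be re-examined. The numerical findings of those papers, where $b$ is tuned to the data, are not contradicted.

Three questions are left open. We do not identify the limit when $h$ is not monotone and the covariates have an effect. Theorem 2 gives no explicit growth rate for $b$. Finally, although that theorem allows $j_n$ to depend on the data, we have not shown that the likelihood-based choice of Lin and Tokdar meets its conditions.
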